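# TURNPIKE PHENOMENON AND QUASI-PERIODICITY FOR CONVEX DISPERSE DYNAMICAL SYSTEMS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamical systems with a coercive Lyapunov function, generated by an everywhere defined set-valued mapping with a closed convex graph. When the state space is a polyhedron, we show that the limits of the iterates form a compact abelian Lie group under composition of relations. Consequently, reachable sets are asymptotically quasi-periodic, the global attractor is convex, and the weak turnpike property holds with no further assumption. The long-run mean width of the reachable sets defines a concave Lyapunov function. Adding any positive multiple of it to the given one secures the hypothesis of Zaslavski's theorem on the stability of the weak turnpike property. Conversely, for every pointed closed convex cone $C$ which is not polyhedral, the weak turnpike property fails for some conic system on $C^3$ with a linear Lyapunov function.

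*2020 Mathematics Subject Classification.* 37B25, 49J53, 52A20, 91B62.

*Key words and phrases.* Convex relation, global attractor, Lyapunov function, mean width, polyhedron, turnpike.

## 1. Introduction

Discrete disperse dynamical systems were introduced by Rubinov [10] as an abstraction of the von Neumann–Gale model [7]. Zaslavski [13] proved that their trajectories spend all but a bounded number of steps near the global attractor, and that this behavior survives small perturbations. These results rest on a hypothesis, property (1) of [13, Theorem 2.5]: every two-sided trajectory along which the Lyapunov function is constant lies in the attractor. The abstraction discards the convexity of the economic models, and the hypothesis takes its place. We ask whether convexity gives it back. *Does every system with a convex graph have a Lyapunov function with this property, and hence a turnpike?*

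The answer depends on the state space. For everywhere defined mappings with a coercive Lyapunov function, it is positive on every polyhedron, in particular on $R^n_+$. The graph itself need not be polyhedral. A suitable function is the long-run mean width of the set of reachable states, whereas linear and even Lipschitz functions do not always suffice. The answer is negative on $C^3$ for every non-polyhedral pointed closed convex cone $C$. The positive answer follows from a structure theorem: the iterates of the mapping approach a compact Lie group of convex relations.

Turnpike theorems for convex problems usually assume strict convexity, controllability or dissipativity; see [8, 11] and the survey [12]. They often give a one-point turnpike or a rate, which we do not. McKenzie's facet theorems [9] dispense with strict convexity, but use supporting prices and locate trajectories only near the corresponding facet. Our turnpike is the attractor itself, which is the smallest possible closed set. For general closed relations, Lyapunov functions detect Auslander's generalized recurrent set [2], which may be larger than the attractor. The closest precedent we know for the structure theorem is [1]: bounded orbits of continuous, order preserving, subhomogeneous single-valued maps on polyhedral cones converge to periodic orbits. For convex relations, irrational frequencies occur (Example 8.2). Our use of polyhedrality is in the spirit of Gale, Klee and Rockafellar [5], and the compact semigroup method is that of Jacobs, de Leeuw and Glicksberg [3].

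## 2. Preliminaries and main results

We write $\rho$ for the Euclidean distance, $\rho_H$ for the Hausdorff distance and $\operatorname{ri}$ for the relative interior. For a relation $R$, put $R(x)=\{y:(x,y)\in R\}$ and $R(D)=\bigcup_{x\in D}R(x)$. Products are read from left to right:
$$RS=\{(x,z):\ (x,y)\in R,\ (y,z)\in S\text{ for some }y\}.$$

A *convex system* is a triple $(X,\mathcal A,\phi)$ with the following properties.

(A1) $X\subset R^n$ and $\mathcal A\subset X\times X$ are nonempty, closed and convex.

(A2) The set $a(x)=\mathcal A(x)$ is nonempty for every $x\in X$.

(A3) $\phi:X\to R^1$ is continuous, has bounded sublevel sets, and satisfies $\phi(y)\le\phi(x)$ for $(x,y)\in\mathcal A$.

If $X$ is compact, one may take $\phi=0$. A *trajectory* is a finite or infinite sequence with $x_{t+1}\in a(x_t)$. The global attractor $\Omega(a)$ is the closure of the set of all cluster points of trajectories $\{x_t\}_{t=0}^\infty$.

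The system has the *weak turnpike property* if for all $\epsilon,M>0$ there is $L$ such that every trajectory $\{x_t\}_{t=0}^T$ with $|x_0|\le M$ satisfies
$$\operatorname{Card}\{t:\ \rho(x_t,\Omega(a))>\epsilon\}\le L.\tag{2.1}$$

A *Lyapunov function* is a continuous function $\psi:X\to R^1$ which does not increase along trajectories. We consider the following property of $\psi$.

(P) Every bounded trajectory $\{x_t\}_{t=-\infty}^{\infty}$ on which $\psi$ is constant lies in $\Omega(a)$.

If $\psi$ has bounded sublevel sets, this is property (1) of [13, Theorem 2.5].

Let $\mathfrak S$ be the set of all relations $R$ for which $(X,R,\phi)$ is a convex system. By (A3), the sets $R(x)$ are bounded uniformly for $R\in\mathfrak S$ and $x$ in a bounded set. We use this fact throughout. It implies that $\mathfrak S$ is a semigroup, and that it is compact and metrizable under Kuratowski convergence. Denote by $\mathcal G$ the set of cluster points of $\{\mathcal A^t\}$ as $t\to\infty$.

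The first two results are proved in Section 4.

**Theorem 2.1.** *For a convex system on a polyhedron $X\subset R^n$, the set $\mathcal G$ is a compact abelian group under composition, isomorphic to a closed subgroup of $O(n)$. Let $E$ be its unit and $g=E\mathcal A$. Then the positive powers of $g$ are dense in $\mathcal G$, and the distance in $\mathfrak S$ between $\mathcal A^t$ and $g^t$ tends to zero.*

**Corollary 2.2.** *For a convex system on a polyhedron $X\subset R^n$, let $D\subset X$ be nonempty, compact and convex. Then there exist an integer $P\ge1$, a torus $\mathbb T^d$ with $0\le d\le n/2$, a point $\theta\in\mathbb T^d$ and continuous compact-valued mappings $D_0,\dots,D_{P-1}$ on $\mathbb T^d$ such that*
$$\lim_{k\to\infty}\rho_H\big(a^{Pk+i}(D),D_i(k\theta)\big)=0,\qquad i=0,\dots,P-1.$$

Denote by $W(D)$ the mean width of a nonempty compact convex set $D\subset R^n$, that is, twice the average of its support function over the unit sphere. Theorems 2.3, 2.4 and 2.6 are proved in Section 5.

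**Theorem 2.3.** *Every convex system on a polyhedron has the weak turnpike property. Its attractor is convex and equals $\{z:(z,z)\in E\}$.*

**Theorem 2.4.** *For a convex system on a polyhedron $X$, the limit*
$$\Phi(x)=\lim_{T\to\infty}T^{-1}\sum_{t=1}^TW(a^t(x))\tag{2.2}$$
*exists for every $x\in\operatorname{ri}X$. It extends to a nonnegative concave Lyapunov function on $X$ with property (P).*

For $\lambda>0$, the function $\phi+\lambda\Phi$ is constant along a trajectory only if both summands are. It therefore has property (P), and it satisfies (A3). Applying [13, Theorem 2.6] to it, with the minorant $\widehat\phi=\phi-1$, gives the following statement.

**Corollary 2.5.** *Consider a convex system on a polyhedron $X$, and let $\lambda,\epsilon,M>0$. There exist $L,N,\delta>0$ with the following property. Let $\psi:X\to R^1$ satisfy $\psi\ge\phi-1$ on $X$, and $|\psi(x)-\phi(x)-\lambda\Phi(x)|\le\delta$ for $|x|\le N$. Then (2.1) holds for every sequence $\{x_t\}_{t=0}^T\subset X$ such that $|x_0|\le M$ and*
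$$\psi(x_{t+1})\le\psi(x_t),\quad\rho((x_t,x_{t+1}),\mathcal A)\le\delta,\qquad 0\le t<T.$$

The next theorem concerns the unperturbed problem $\psi(x_T)\to\max$. It needs no counterpart of assumptions (C1) and (C2) of [13].

**Theorem 2.6.** *For a Lyapunov function $\psi$ of a convex system on a polyhedron, (P) is equivalent to the following property. For all $\epsilon,M>0$ there exist $\delta,L>0$ such that every trajectory $\{x_t\}_{t=0}^T$ with*
$$|x_0|\le M,\qquad\psi(x_T)\ge\max\psi(a^T(x_0))-\delta$$
*satisfies $\rho(x_t,\Omega(a))\le\epsilon$ whenever $L\le t\le T-L$.*

In Section 7 we prove the converse result.

**Theorem 2.7.** *A pointed closed convex cone $C\subset R^n$ is polyhedral if and only if every convex system $(C^3,\mathcal A,\phi)$, with $\mathcal A$ a cone and $\phi$ linear, has the weak turnpike property.*

## 3. Auxiliary results

In Sections 3–5, $X$ is a polyhedron. Near each of its points $x$, it coincides with a cone with vertex $x$. Hence, if $x_j\in X$ and $x_j\to x$, then for large $j$,
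$$x_j=(1-\epsilon_j)x+\epsilon_jw_j,\qquad 0\le\epsilon_j\to0,\quad w_j\in X,\quad w_j\to x.\tag{3.1}$$
Indeed, one can take $\epsilon_j=|x_j-x|^{1/2}$.

**Lemma 3.1.** *Let $R_j\to R$ and $S_j\to S$ in $\mathfrak S$. Then:*

(i) *the mapping $x\mapsto S(x)$ is $\rho_H$-continuous;*

(ii) *every cluster point of $\{R_jS_j\}$ is a subset of $RS$;*

(iii) $R_jS\to RS$;

(iv) *$\rho_H(S_j(x),S(x))\to0$ for every $x\in\operatorname{ri}X$.*

*Proof.* Assertion (ii), and the inclusions for upper limits in the other assertions, follow from closedness and boundedness. It remains to consider lower limits.

Let $y\in S(x)$ and $x_j\to x$. With (3.1) and any $w_j'\in S(w_j)$, the points $(1-\epsilon_j)y+\epsilon_jw_j'\in S(x_j)$ tend to $y$. This proves (i), and (i) implies (iii).

For (iv), let $y\in S(x)$ and choose $(x_j,y_j)\in S_j$ tending to $(x,y)$. Since $x\in\operatorname{ri}X$, we can write $x=(1-\epsilon_j)x_j+\epsilon_jw_j$ with $0\le\epsilon_j\to0$ and bounded $w_j\in X$. For $w_j'\in S_j(w_j)$, the points $(1-\epsilon_j)y_j+\epsilon_jw_j'\in S_j(x)$ tend to $y$. □

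**Lemma 3.2.** *There is a face $Y$ of $X$ such that $a(Y)\subset Y$, $a^n(X)\subset Y$, and $a(x)$ meets $\operatorname{ri}Y$ for every $x\in\operatorname{ri}Y$. Put $\mathcal A_Y=\mathcal A\cap(Y\times Y)$. If $t_j\to\infty$ and $\mathcal A^{t_j}\to S$, then*
$$\mathcal A_Y^{t_j}\to S\cap(Y\times Y),\qquad\mathcal AS=S\mathcal A.$$

*Proof.* Let $X_0=X$, and let $X_{i+1}$ be the smallest face of $X$ containing $a(X_i)$. These faces decrease, so they stabilize at $Y=X_n$. The convex set $a(Y)$ lies in no proper face of $Y$. Hence some $x^*\in Y$ has a successor in $\operatorname{ri}Y$. Every $x\in\operatorname{ri}Y$ is a proper convex combination of $x^*$ and a point of $Y$, so it also has such a successor.

For the remaining assertions we may pass to a subsequence and assume that $S_j=\mathcal A_Y^{t_j-n}$ converges to some $S'$. We claim that
$$\mathcal A^{t_j+k-n}=\mathcal A^kS_j\to\mathcal A^kS'\qquad(k\ge n).\tag{3.2}$$
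The inclusion for the upper limit is clear. Consider a triple with $(x,y)\in\mathcal A^k$ and $(y,z)\in S'$. There is such a triple with its first two points in $\operatorname{ri}Y$. By taking convex combinations with it, we reduce to the case $y\in\operatorname{ri}Y$. Lemma 3.1(iv), applied on $Y$, now gives $z_j\in S_j(y)$ tending to $z$. This proves (3.2). If $x\in Y$, the approximating pairs lie in $Y\times Y$.

The case $k=n$ gives $S=\mathcal A^nS'$ and the first assertion. The case $k=n+1$ gives $\mathcal A^{t_j+1}\to\mathcal AS$. By Lemma 3.1(iii), the same sequence tends to $S\mathcal A$. □

Let $\Sigma=\{\mathcal A^t:t\ge1\}\cup\mathcal G$ be the closure of the set of powers.

**Lemma 3.3.** *$\Sigma$ is a commutative semigroup with separately continuous multiplication, and $\mathcal G$ is an ideal of $\Sigma$.*

*Proof.* Let $S\in\Sigma$. By Lemma 3.2, $S$ commutes with all powers of $\mathcal A$. By Lemma 3.1(iii), $S\mathcal A^t$ belongs to $\Sigma$, and to $\mathcal G$ if $S\in\mathcal G$. For $R=\lim\mathcal A^{t_j}\in\Sigma$, Lemma 3.1 gives
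$$RS=\lim\mathcal A^{t_j}S=\lim S\mathcal A^{t_j}\subset SR.$$
Thus $RS\in\Sigma$, and $RS\in\mathcal G$ if $S\in\mathcal G$. Interchanging $R$ and $S$ shows that $RS=SR$. Separate continuity follows from Lemma 3.1(iii). □

We use the following classical theorem [3, 4]: *a compact Hausdorff commutative semigroup $\Sigma$ with separately continuous multiplication has a smallest ideal; this ideal is a compact topological group and equals $E\Sigma$, where $E$ is its unit.*

From now on $E$ denotes this element, and $g=E\mathcal A$. Negative powers always mean inverses in the group $E\Sigma$. By Lemma 3.3, $E\Sigma\subset\mathcal G$, so we can fix $s_k\to\infty$ with
$$\mathcal A^{s_k}\to E.\tag{3.3}$$
Put $\Omega_0=\{z:(z,z)\in E\}$. This set is closed and convex.

**Lemma 3.4.** *Let $K\subset X$ be nonempty and compact, and let $E(x)\cap K\ne\emptyset$ for all $x\in K$. Then $K$ meets $\Omega_0$. In particular, for each $(x,y)\in E$ there is $\xi\in\Omega_0$ with $(x,\xi),(\xi,y)\in E$.*

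*Proof.* Choose $\xi_i\in K$ with $\xi_{i+1}\in E(\xi_i)$. Since $E^2=E$, we have $(\xi_i,\xi_j)\in E$ for $i<j$. Thus every cluster point of $\{\xi_i\}$ lies in $\Omega_0$. For the second assertion, take $K=\{\xi:(x,\xi),(\xi,y)\in E\}$, which satisfies the hypotheses because $E^2=E$. □

## 4. Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* Let $F=\lim\mathcal A^{t_j}$, where $t_j\to\infty$. After passing to a subsequence, the limits $F_r=\lim_j\mathcal A^{t_j-r}\in\mathcal G$ exist for all $r\ge1$. By Lemma 3.3,
$$F=\mathcal A^rF_r.\tag{4.1}$$

*Step 1: $F\subset EF$.* Let $(x,y)\in F$. Choose trajectories of lengths $t_j$ whose end points tend to $x$ and $y$. Diagonalization gives a trajectory $\{x_r\}_{r=0}^\infty$ with $x_0=x$ and $(x_r,y)\in F_r$.

Each cluster point of $\{x_r\}$ has a successor which is again a cluster point. By (3.3) and Lemma 3.4, some cluster point $\xi$ lies in $\Omega_0$. Along a subsequence, $x_r\to\xi$, $\mathcal A^r\to R$ and $F_r\to S$. Then $(x,\xi)\in R$ and $(\xi,y)\in S$. Multiplication is jointly continuous in $E\Sigma$, so
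$$(x,y)\in RES=(ER)(ES)=\lim(E\mathcal A^r)(EF_r)=EF.$$

*Step 2: $EF\subset F$.* Let $K$ be the convex set of end points $y_0$ of bounded trajectories $\{y_t\}_{t\le0}$. Let $(x,y)\in G=EF$. Since $G\in\mathcal G$, we may define $G_s$ for $G$ as $F_s$ was defined for $F$. Diagonalization from the right end points gives a bounded trajectory $\{y_t\}_{t\le0}$ with $y_0=y$ and $(x,y_{-s})\in G_s$. By Step 1,
$$(x,y_{-s})\in EG_s=Gg^{-s}.$$

Fix $r\ge1$, and let $\xi_r$ be a cluster point of $\{y_{r-t_j}\}_j$. Since $g^{t_j}\to G$, we obtain
$$(x,\xi_r)\in g^r,\qquad(\xi_r,y)\in F_r.$$
The sequence $\{\xi_r\}$ is bounded, and another diagonalization shows that $\xi_r\in K$.

Let $r\to\infty$ along a subsequence of $\{s_k\}$ for which $\xi_r\to\xi$. Then $(x,\xi)\in E$, so there are $(x_r,\xi_r')\in\mathcal A^r$ tending to $(x,\xi)$. By (3.1), write $\xi_r'=(1-\epsilon_r)\xi+\epsilon_rw_r$.

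It remains to bridge the gap between $\xi_r'$ and $\xi_r$. Choose a simplex $\Delta\subset K$ with the same affine hull as $K$, and a point $c\in\operatorname{ri}\Delta$. Convex combinations of bounded trajectories ending at the vertices give a bounded set $B\subset X$ with $\Delta\subset a^r(B)$ for all $r$.

Fix $\epsilon\in(0,1)$. For large $r$, the point
$$c_r=c+\epsilon^{-1}(1-\epsilon)(1-\epsilon_r)(\xi_r-\xi)$$
lies in $\Delta$, so $c_r\in a^r(b_r)$ for some $b_r\in B$. We have
$$(1-\epsilon)\xi_r'+\epsilon c_r=(1-\epsilon)(1-\epsilon_r)\xi_r+(1-\epsilon)\epsilon_rw_r+\epsilon c.$$
The left side belongs to $a^r((1-\epsilon)x_r+\epsilon b_r)$. By convexity, the image of the right side under $F_r$ contains a point within $O(\epsilon+\epsilon_r)$ of $y$, with a constant independent of $r$ and $\epsilon$. By (4.1), $\rho((x,y),F)=O(\epsilon)$. Hence $(x,y)\in F$.

Steps 1 and 2 show that $\mathcal G=E\Sigma$. They also show that $\mathcal A^{t_j}\to F$ with $t_j\to\infty$ implies $g^{t_j}\to F$. This proves everything except the embedding in $O(n)$.

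*Step 3: the embedding.* On $\Omega_0$, write $x\sim y$ if $(x,y),(y,x)\in E$. This equivalence relation has a closed convex graph. Let $H$ be the span of $\{y-x:x\sim y\}$.

Let $c\in\operatorname{ri}\Omega_0$ and $x\sim y$. For small $\epsilon>0$, write $c=\epsilon x+(1-\epsilon)c'$ with $c'\in\Omega_0$. Convexity gives $c\sim c+\epsilon(y-x)$. By symmetry and convexity, the class of $c$ contains a neighborhood of $c$ in $c+H$. By connectedness, it contains $(c+H)\cap\operatorname{ri}\Omega_0$. Moving arbitrary $x,y\in\Omega_0$ slightly towards $c$ and using closedness, we find that $x\sim y$ if and only if $x-y\in H$. Thus the quotient is a convex subset $\Omega_0/H$ of $R^n/H$.

For $R\in\mathcal G$ and $x\in\Omega_0$, the equality $E=RR^{-1}$ provides $y$ with
$$(x,y)\in R,\qquad(y,x)\in R^{-1}.\tag{4.2}$$
Since $R^{-1}ER=E$, we have $y\in\Omega_0$, and the class of $y$ depends only on the class of $x$. Hence (4.2) defines an action of $\mathcal G$ on $\Omega_0/H$. Each $R$ acts affinely because (4.2) is a convex condition on $(x,y)$. The action is continuous because (4.2) is a closed condition on $(R,x,y)$ and $y$ is locally bounded.

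Suppose that $R$ acts trivially. Then $(\xi,\xi)\in RE=R$ for all $\xi\in\Omega_0$, and Lemma 3.4 gives $E\subset ERE=R$. Likewise $E\subset R^{-1}$, whence $R\subset E$. Thus the action is faithful. A compact group acting affinely has a fixed point and preserves an inner product, so $\mathcal G$ embeds in $O(n)$. □

*Proof of Corollary 2.2.* Let $Y_t$ be the smallest face of $X$ containing $a^t(D)$, and choose $x\in a^t(D)\cap\operatorname{ri}Y_t$. For each $x'\in Y_t$, the point $x$ is a proper convex combination of $x'$ and another point of $Y_t$. Since $a(x)$ lies in the face $Y_{t+1}$, so does $a(x')$. Thus $a(Y_t)\subset Y_{t+1}$.

There are finitely many faces, so $Y_{s+P}=Y_s$ for some $s$ and $P\ge1$. Apply Theorem 2.1 to $\mathcal A^P$ restricted to $Y_s$. The convex set $D'=a^s(D)$ meets $\operatorname{ri}Y_s$. By Lemma 3.1(i) and (iv), the mapping $R\mapsto R(D')$ is therefore continuous. Consequently,
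$$\rho_H(a^{s+Pk}(D),g^k(D'))\to0,$$
where $g$ now refers to the restricted system.

After replacing $P$ by a multiple and $g$ by the corresponding power, $g$ lies in the identity component of the group. This component is a torus of dimension at most $n/2$. Applying the continuous mappings $a^i$ and shifting the index completes the proof. □

## 5. Proofs of Theorems 2.3, 2.4 and 2.6

*Proof of Theorem 2.3.* Suppose that every neighborhood of $z$ is visited twice by some trajectory. By compactness, $(z,z)\in R$ for some $R\in\Sigma$. The pair $(z,z)$ belongs to all powers of $R$ and to their cluster points, so we may assume that $R\in\mathcal G$. In a compact group, the unit is a cluster point of the powers of any element. Hence $z\in\Omega_0$.

Thus every point outside $\Omega_0$ has a neighborhood which no trajectory visits twice. In particular, $\Omega(a)\subset\Omega_0$. Birkhoff's covering argument now applies: each compact set
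$$\{x\in X:\ \phi(x)\le c,\ \rho(x,\Omega_0)\ge\epsilon\}$$
is covered by finitely many such neighborhoods. This gives (2.1) with $\Omega_0$ in place of $\Omega(a)$.

It remains to show that each $z\in\Omega_0$ belongs to $\Omega(a)$. By Lemma 3.2, $z\in Y$, and there are $(z_k,z_k')\in\mathcal A_Y^{s_k}$ tending to $(z,z)$. Put
$$D=\operatorname{conv}\{x\in Y:\ \phi(x)\le\phi(z)+1\}.$$
This is a compact neighborhood of $z$ in $Y$, and each of its points has a successor in $D$. A point of $\operatorname{ri}Y$ at which $\phi<\phi(z)+1$ has a successor in $\operatorname{ri}D$. By convexity, every point of $\operatorname{ri}D$ has one too.

Set $D_\lambda=\lambda z+(1-\lambda)\operatorname{ri}D$. Let $0<\mu<\lambda<1$ and $x\in D_\lambda$. For large $k$,
$$x=\lambda z_k+(1-\lambda)w_k,\qquad\lambda z_k'=\mu z+(\lambda-\mu)v_k,$$
with $w_k\in\operatorname{ri}D$ and $v_k\in D$. The last inclusion holds because $Y$ coincides with a cone near $z$. Choose $w_k'\in a^{s_k}(w_k)\cap\operatorname{ri}D$. Then
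$$\lambda z_k'+(1-\lambda)w_k'\in a^{s_k}(x)\cap D_\mu.$$

Repeat this construction along a strictly decreasing sequence of parameters in $(1-\epsilon,1)$. The resulting trajectory comes within $\epsilon\operatorname{diam}D$ of $z$ infinitely often. Since $\epsilon$ is arbitrary, $z\in\Omega(a)$. □

*Proof of Theorem 2.4.* The mean width is continuous, linear under Minkowski combinations, and strictly increasing under inclusion. Using the normalized Haar measure, define
$$\Phi(x)=\int_{\mathcal G}W(R(x))\,dR,\qquad x\in X.$$
The integrand is continuous and concave in $x$, and locally bounded uniformly in $R$. It is continuous in $R$ for $x\in\operatorname{ri}X$, and hence measurable in $R$ for every $x$. Thus $\Phi$ is continuous and concave.

The powers of $g$ are dense in $\mathcal G$ and therefore equidistributed. Theorem 2.1 and Lemma 3.1(iv) now give (2.2).

If $y\in a(x)$, then $R(y)\subset(\mathcal AR)(x)=(gR)(x)$ for all $R\in\mathcal G$. Invariance of the Haar measure gives $\Phi(y)\le\Phi(x)$.

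Let $\Phi$ be constant on a bounded two-sided trajectory $\{x_t\}$, and let $\xi$ be a cluster point of $\{x_{-s_k}\}$. Then $(\xi,x_0)\in E$ and $\Phi(\xi)=\Phi(x_0)$. The first relation implies $R(x_0)\subset R(\xi)$ for all $R\in\mathcal G$. The second forces equality for almost every $R$. Applying $R^{-1}$ for one such $R$, we obtain
$$E(x_0)=E(\xi)\ni x_0.$$
By Theorem 2.3, $x_0\in\Omega(a)$. Shifting the index proves (P). □

*Proof of Theorem 2.6.* Every finite piece of a trajectory on which $\psi$ is constant is optimal. Hence the stated property implies (P).

Assume that (P) holds and the stated property fails for some $\epsilon,M$. Then there are $1/j$-optimal trajectories $\{x_t^{(j)}\}_{t=0}^{T_j}$ with $|x_0^{(j)}|\le M$, and times $\tau_j\in[j,T_j-j]$, such that $\rho(x^{(j)}_{\tau_j},\Omega(a))>\epsilon$. We may assume that
$$x_t^{(j)}\to x_t\quad(t\ge0),\qquad x^{(j)}_{\tau_j+t}\to y_t\quad(t\in\mathbb Z).$$

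Put $c=\lim_t\psi(x_t)$. Clearly $\psi(y_t)\le c$. Let $\{z_t\}_{t\ge0}$ be a trajectory consisting of cluster points of $\{x_t\}$, so that $\psi(z_t)=c$. Choose $\sigma_j<\tau_j$ with $x^{(j)}_{\sigma_j}\to z_0$. By (3.1),
$$x^{(j)}_{\sigma_j}=(1-\epsilon_j)z_0+\epsilon_jw_j.$$

From time $\sigma_j$ on, one may follow the same convex combination of $\{z_t\}$ and any trajectory from $w_j$. Along this continuation $\psi\ge c-o(1)$, uniformly in time. Near-optimality gives $\liminf_j\psi(x^{(j)}_{T_j})\ge c$. Therefore $\psi(y_t)=c$ for all $t$. Since $\rho(y_0,\Omega(a))\ge\epsilon$, this contradicts (P). □

## 6. An auxiliary result for Theorem 2.7

Let $C$ be a pointed closed convex cone which is not polyhedral. Fix a linear functional $m$ positive on $C\setminus\{0\}$, and put $B=\{x\in C:m(x)=1\}$.

**Lemma 6.1.** *There exist linear functionals $p,q,\ell_k$ and points $e_k\in B$, $k\ge1$, with $p_k=p(e_k)>0$ and $q_k=q(e_k)>0$, such that:*

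(a) *$0\le q\le m$ on $C$, $p_{k+1}\le p_k/2$ and $q_{k+1}\le q_k/2$;*

(b) *$N_k=\ell_k+2m$ satisfies $N_k\ge m$ and $p_kN_k\ge|p|$ on $C$;*

(c) *$\ell_k(e_k)=\ell_k(e_{k+1})=0$, and*
$$0\le\ell_k(e_j)\le1\quad(j\ge k),\qquad\ell_k(e_j)\ge\max\{1,2\ell_k(e_{j+1})\}\quad(j<k);$$

(d) *$\ell_k-\ell_{k+1}=\gamma_k(m-\ell_k-p/p_{k+1})$ for some $\gamma_k\ge1$, and this functional is nonnegative at $e_j$ for $j>k$.*

*Proof.* By a theorem of Klee [6], a compact convex set in a finite-dimensional space is a polytope if all its affine images in the plane are polytopes. Hence $B$ has a planar image with infinitely many extreme points. Some boundary point of this image is a one-sided limit of distinct extreme points.

Choose affine coordinates $(p,q)$ with this point as the origin and the corresponding one-sided tangent as the positive $p$-axis, so that $0\le q\le1$ on the image. Extend $p,q$ from $B$ to linear functionals. The function
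$$f(\tau)=\min\{q(e):\ e\in B,\ p(e)=\tau\}$$
is convex on the interval $p(B)$. It satisfies $f(0)=f'(0+)=0$ and $f(\tau)>0$ for $\tau>0$. Consequently $f(\tau)/\tau$ is strictly increasing for $\tau>0$.

Choose $p_1>0$ in the interior of $p(B)$. Given $p_k$ and $s\in(0,p_k)$, let $\sigma\tau-\kappa$ be the affine function which agrees with $f$ at $s$ and $p_k$. Then $\kappa>0$. The convex function
$$h(\tau)=(f(\tau)-\sigma\tau+\kappa)/\kappa$$
equals $1$ at zero and vanishes at $s$ and $p_k$. Its minimum depends continuously on $s$. The minimum tends to $-\infty$ as $s\downarrow0$, since $\kappa\to0$ and $f$ is not affine on $[0,p_k]$. It tends to $0$ as $s\uparrow p_k$, since the chord tends to a supporting line with $\kappa>0$.

Choose $p_{k+1}=s$ so that the minimum equals $-1$. Call the resulting function $h_k$, and let $\tau_k\in(p_{k+1},p_k)$ be a minimum point. Put $\ell_k=m+(q-\sigma p)/\kappa$, and choose $e_k\in B$ over $(p_k,f(p_k))$. Then $\ell_k\ge h_k\circ p$ on $B$, with equality at every $e_j$. By convexity,
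$$\begin{aligned}
0\le h_k(\tau)&\le1-\tau/p_{k+1}&&\text{on }[0,p_{k+1}],\\
h_k(\tau)&\ge1-\tau/p_{k+1}&&\text{outside }[0,p_{k+1}],\\
h_k(\tau)&\ge(\tau-p_k)/(p_k-\tau_k)\ge\tau/p_k-1&&\text{for }\tau\ge p_k.
\end{aligned}\tag{6.1}$$

The second line gives $\tau_k\ge2p_{k+1}$, which proves (a). Assertion (b) follows from (6.1) and $h_k\ge-1$. Assertion (c) follows from (6.1) and the inequalities
$$h_k(p_{j+1})\le\frac{p_{j+1}-p_k}{p_j-p_k}\,h_k(p_j)\le\tfrac12h_k(p_j),\qquad j<k.$$

Finally, $\ell_k-\ell_{k+1}$ and $m-\ell_k-p/p_{k+1}$ are linear combinations of $p$ and $q$ which vanish at $e_{k+1}$, and the second is nonzero. The first is therefore a multiple of the second. Over the point $(\tau_{k+1},f(\tau_{k+1}))$, the first is at least $1$ and the second lies in $[0,1]$. Thus $\gamma_k\ge1$. The first line of (6.1) gives the rest of (d). □

## 7. Proof of Theorem 2.7

If $C$ is polyhedral, Theorem 2.3 applies. Assume that it is not, and use the notation of Section 6.

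*The system.* Put $\delta_k=1/(k+1)$ and $H_k=\max_B(1+|\ell_k|+|\ell_{k+1}|)$. Starting from $T_0=0$ and $r_1=1/2$, choose alternately integers $T_k>T_{k-1}$ and numbers $r_{k+1}\in(0,r_k]$ such that
$$r_kq_k(T_k-T_{k-1})\ge2^{k+1}H_k,\qquad r_{k+1}T_k\le2^{-k}.\tag{7.1}$$
Let $Z=\{e\in B:p(e)=q(e)=0\}$. This set contains all cluster points of $\{e_j\}$, and each $\ell_k$ constructed above equals $1$ on it.

A point $x=(x^1,x^2,x^3)\in C^3$ has three *compartments*. For a linear functional $h$ on $R^n$, write $h(x)=h(x^1+x^2+x^3)$. We call $m(x)$ the mass of $x$. Denote by $[e]_i$ the point with $e$ in compartment $i$ and zero elsewhere. Put
$$J=\{(1,1),(2,2),(2,3),(3,1)\}.$$
Let $\mathcal A$ be the convex cone generated by the pairs
$$\big([e_j]_i,\ (1-r_j)[e_j]_l+r_j(1-\delta_j)[e_{j+1}]_2\big),\qquad j\ge1,\ (i,l)\in J,\tag{7.2}$$
$$([e]_i,[e]_l),\qquad e\in Z,\ (i,l)\in J,\tag{7.3}$$
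$$([e]_i,0),\qquad e\in B,\ i=1,2,3.\tag{7.4}$$
In (7.2), a fraction $r_j$ of the mass advances from $e_j$ to $e_{j+1}$ and enters compartment 2, with relative loss $\delta_j$. The pairs (7.4) allow disposal.

The generators form a compact set, and their first components have mass one. Hence $\mathcal A$ is closed, and $(C^3,\mathcal A,m)$ is a convex system. We show that compartment 3 can be half filled arbitrarily many times, although its content tends to zero along every infinite trajectory.

*Finite trajectories.* Start from $[e_k]_2$ at time $T_{k-1}$, and apply (7.2) term by term. In compartment 2, use $(i,l)=(2,3)$ at the times $T_k,T_{k+1},\dots$, and $(2,2)$ at all other times.

Let $\alpha_j$ be the coefficient of $[e_{j+1}]_2$ at time $T_j$. Then $\alpha_{k-1}=1$. Counting the mass which advances exactly once between $T_{j-1}$ and $T_j$ gives
$$\alpha_j\ge\alpha_{j-1}\big(1-(1-r_j)^{T_j-T_{j-1}}\big)(1-\delta_j)(1-r_{j+1})^{T_j}.$$
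By (7.1), the factor multiplying $\alpha_{j-1}$ tends to $1$. Hence, for each $Q$ and all large $k$, this trajectory of initial mass one satisfies
$$m(x^3_{T_j+1})\ge(1-r_{j+1})\alpha_j\ge1/2,\qquad j=k,\dots,k+Q.\tag{7.5}$$

*Infinite trajectories.* Let $\{x_t\}_{t=0}^\infty$ be any trajectory. By homogeneity, assume that $m(x_0)\le1$. Represent each pair $(x_t,x_{t+1})$ as a finite nonnegative combination of generators. Write $x_t=y_t+d_t$, where $d_t$ is the contribution of (7.4).

Let $\lambda_j(t)$ be the total coefficient of the generators (7.2) with index $j$, and put $\nu_j(t)=r_j\lambda_j(t)$. Then $\sum_j\lambda_j(t)\le1$. For every linear functional $h$,
$$h(y_t)-h(y_{t+1})=h(d_{t+1})+\sum_j\nu_j(t)\big[h(e_j)-(1-\delta_j)h(e_{j+1})\big].\tag{7.6}$$

With $h=q$, this identity and (a) give $r_kq_k\sum_t\sum_{j\le k}\lambda_j(t)\le2$. By (7.1), there is $t_k\in(T_{k-1},T_k]$ such that
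$$H_k\sum_{j\le k}\lambda_j(t_k)\le2^{-k}.$$
Put $u_k=y_{t_k}$. By (c) and (d), in each compartment $i$,
$$(\ell_k-\ell_{k+1})(u_k^i)\ge-2^{-k},\qquad(m-\ell_k)(u_k^i)\ge-2^{-k}.\tag{7.7}$$

In what follows $k\ge2$, and sums over $t$ run over $t_{k-1}\le t<t_k$. Set
$$\beta_k=\sum_t\nu_k(t),\qquad\eta_k=\sum_t\Big[N_k(d_{t+1})+\sum_{j\ne k}\nu_j(t)N_k(e_j)\Big].$$

*Step 1.* Take $h=N_k$ in (7.6). The bracket is at least $\ell_k(e_j)-\ell_k(e_{j+1})$. By (c), this is at least $N_k(e_j)/6$ for $j<k$, equals zero for $j=k$, and is at least $N_k(e_j)/6-2$ for $j>k$. Moreover, (7.1) gives $\sum_t\sum_{j>k}\nu_j(t)\le2^{-k}$. Together with (7.7), this yields
$$N_k(u_{k-1})-N_k(u_k)\ge\eta_k/6-2^{1-k},$$
$$N_k(u_k)-N_{k+1}(u_k)\ge-3\cdot2^{-k}.$$

Thus the nonnegative sequence $\dots,N_k(u_{k-1}),N_k(u_k),N_{k+1}(u_k),\dots$ decreases up to summable errors. It converges, and
$$\sum_k\eta_k<\infty,\qquad(\ell_k-\ell_{k+1})(u_k)\to0.$$
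Since $m(u_k)$ decreases, the limit $\mu=\lim(m-\ell_k)(u_k)$ exists. By (d), $p(u_k)/p_{k+1}\to\mu$.

*Step 2.* Put $\theta_k=p_{k+1}/p_k\le1/2$. Taking $h=p/p_k$ in (7.6) and using (b), we get
$$\left|\frac{p(u_{k-1})}{p_k}-\theta_k\frac{p(u_k)}{p_{k+1}}-\beta_k\big(1-(1-\delta_k)\theta_k\big)\right|\le\eta_k.$$
Hence $\beta_k\to\mu$. On the other hand, (7.6) with $h=m$ gives $\sum_k\delta_k\beta_k\le1$. Since $\sum_k\delta_k=\infty$, we conclude that $\mu=0$.

*Step 3.* In passing from $y_t$ to $y_{t+1}$, compartment 2 gains $\sum_j\nu_j(t)(1-\delta_j)e_{j+1}$. It loses $d_{t+1}^2$, and also a nonnegative combination of the points $e_j$ and points of $Z$, on which $\ell_k\ge0$. By (b) and (c),
$$-\ell_k\le N_k\text{ on }C,\qquad\ell_k(e_{j+1})\le N_k(e_j),\qquad\ell_k(e_{k+1})=0.$$
Together with (7.7), these relations give
$$0\le\ell_k(u_k^2)\le\ell_k(u_{k-1}^2)+\eta_k\le\ell_{k-1}(u_{k-1}^2)+\eta_k+2^{1-k}.$$
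Therefore $\ell_k(u_k^2)$ converges. Since $\mu=0$, (7.7) implies $(m-\ell_k)(u_k^2)\to0$. Thus $m(u_k^2)$ converges.

All of $x_{t+1}^3$ comes from compartment 2. The balance of mass in that compartment gives
$$\sum_{t=t_{k-1}}^{t_k-1}m(x_{t+1}^3)\le m(u_{k-1}^2)-m(u_k^2)+\beta_k+\eta_k\to0.$$
Hence $x_t^3\to0$, and so $\Omega(a)\subset\{x:x^3=0\}$. In view of (7.5), the weak turnpike property fails. □

## 8. Examples

**Example 8.1.** *In Theorem 2.4 there may be no Lipschitz Lyapunov function with property (P).*

Let $X=[0,1]^3$ and $\phi=0$. Allow the transition $(s,u,v)\to(s',u',v')$ when
$$s'=s/2,\qquad u'+v'\le u+\sqrt s.$$
Every infinite trajectory satisfies $\sum_tv_t<\infty$, so $\Omega(a)\subset\{v=0\}$.

Let $\psi$ be a Lipschitz Lyapunov function, and put $h(u)=\psi(0,u,0)$. Then $h$ is nondecreasing, and $h(u+\sqrt s)\le h(u)+O(s)$ uniformly for $u+\sqrt s\le1$. Hence $h$ is constant. It follows that $\psi$ is constant on the trajectory
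$$\dots,(0,1,0),(0,1,0),(0,0,1),(0,0,0),(0,0,0),\dots,$$
which leaves $\Omega(a)$.

**Example 8.2.** *Quasi-periodicity in Corollary 2.2 cannot be replaced by periodicity.*

Let $X=\{(x,h)\in R^2\times R^1:\|x\|_\infty\le h\}$ and $\phi=h$. Let $U$ be a rotation by an irrational multiple of $\pi$. Put
$$a(x,h)=\{(U\xi,\eta):\ |\xi|\le\eta,\ (x-\xi,h-\eta)\in X\}.$$
This is a convex system, and every trajectory satisfies
$$|x_t-U^tx_0|\le\sqrt2\,(h_0-h_t).$$
If $|x_0|=h_0=1$, then $(U^tx_0,1)\in a^t(x_0,1)$. Hence any subsequential limit of the sets $a^t(x_0,1)$ meets the plane $h=1$ in exactly one point, the corresponding limit of $(U^tx_0,1)$. These sets therefore converge along no arithmetic progression.
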